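# Joint Spectral Embedding of Multilayer Networks without Delocalization: Exact Bias Removal and the Minimax Cost of Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias corrections for the sum of squared adjacency matrices of a multilayer network assume that the invariant subspace is delocalized. We ask whether the estimation problem itself needs this assumption. Let $\ell$ be the largest leverage score of the subspace. We show that no estimator based on the sum and the sum of squares of the adjacency matrices is uniformly consistent once $\ell>1/2$, whereas the threshold for the full data is $\ell=1$. For $m$ layers on $n$ vertices with signal strength $\Delta$, and under an explicit lower bound on $m$, the minimax squared error is of order
$$\Big(\sqrt{n\ell}+\frac1{1-\ell}\Big)\Big(\frac1{m\Delta}+\frac{\ell}{m\Delta^2}\Big),$$
truncated at one. A non-iterative polynomial-time algorithm attains this rate. It uses the edges that avoid a vertex as instrumental variables for the edges that meet it, which removes the bias exactly. The same idea gives an entrywise central limit theorem and a test of membership profiles when the number of vertices is fixed.

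## 1 Introduction

### 1.1 Background

In the common subspace independent edge (COSIE) model [3], one observes adjacency matrices $A_1,\dots,A_m$ with means $P_t=UB_tU^\top$ and wants the column space of $U$. Averaging the layers can cancel the signal, so sparse layers are usually pooled through the Gram matrix $\sum_tA_t^2$ [10]. Its diagonal is biased. Since $P_{tij}^2$ has no unbiased estimator based on one Bernoulli variable, the correct diagonal has to be inferred from the low-rank structure.

The bias-corrected joint spectral embedding (BCJSE) of Xie [17] does this recursively. Each round shrinks the bias by a factor of the order of the largest leverage score $\|U\|_{2\to\infty}^2$, which is assumed to be $O(1/n)$. This excludes networks with hubs. The theory also does not cover a small network observed many times. In both cases leverage scores can be of order one. Is the resulting bias a feature of the problem or of the method, and what does large leverage cost?

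### 1.2 Overview

In [17], the block-wise symmetry of $[A_1,\dots,A_m]$ is a technical obstacle to results that resemble those for rectangular matrices. It also carries information, because the rows of each $P_t$ lie in the same subspace as its columns. Using this fact, we obtain three results.

- **The minimax rate.** We find the rate at every leverage from order $1/n$ up to one, and attain it in polynomial time (Theorems 3.1 and 3.2). The singularity $1/(1-\ell)$ is added to the dimension factor $\sqrt{n\ell}$ and does not multiply it.
- **A barrier for the Gram matrix.** Above leverage $1/2$, no correction of the Gram matrix is uniformly consistent, even with access to the average adjacency matrix (Theorem 3.3).
- **Inference at fixed $n$.** A closed-form estimator is entrywise asymptotically normal whenever the subspace contains no standard basis vector. This permits ranks up to $n-1$ (Theorem 3.4).

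### 1.3 Related work

The closest works are [17] and the analyses of diagonal deletion [6, 10], HeteroPCA [20] and Deflated-HeteroPCA [22]. All of them use only the Gram matrix and require small leverage. The value $1/2$ is known as the sharp leverage threshold for separating a low-rank matrix from a diagonal one [13]. Theorem 3.3 transfers this obstruction to the law of the network statistics. Our main contribution is to pass it.

Agterberg [1] obtains optimal rates for common subspaces under homoskedastic noise, where the diagonal bias is harmless, and leaves heteroskedastic noise open. Yan and Levin [19] give coherence-free entrywise bounds for a single signal-plus-noise matrix. Xie and Huang [18] study a one-step estimator in a multilayer latent space model. Lei, Zhang and Zhu [11] give low-degree evidence that efficient algorithms need $m\Delta^2\gtrsim1$, up to logarithms. We know of no earlier result that locates the leverage threshold of the COSIE model or gives the rate near it.

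Several ingredients come from elsewhere. Instrumental variables in factor analysis go back to Madansky [12] and Hägglund [7]. Omitting products of an observation with itself is the device behind jackknife instrumental variables [2] and U-statistic initializations in tensor completion [16]. The statistic $\sum_tA_t\otimes A_t$ appears in tensor PCA [8]. Step 2 of our algorithm is a sample-split variant of higher-order power iteration [21].

### 1.4 Paper organization

Section 2 gives the model and the algorithm. Section 3 states the results and the structure of the main proof, and Section 4 discusses their limits. The appendices contain the proofs.

### 1.5 Notations

We write $\mathbb O(n,d)$ for the $n\times d$ matrices with orthonormal columns and $\mathbf e_i$ for the standard basis vectors. The coordinate projection onto $S\subset[n]$ is $J_S$. The operator $\mathcal H$ sets the diagonal to zero, and $\mathrm{eigs}(X;d)$ returns orthonormal eigenvectors for the $d$ largest eigenvalues of $X$. The orthogonal polar factor of $X$ is $\mathrm{sgn}(X)$. An unmarked norm is Euclidean or spectral. The loss is the sine of the largest principal angle,
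$$\mathrm{dist}(\widehat U,U)=\|(I-\widehat U\widehat U^\top)U\|.$$
A bar, or $\mathrm{avg}$, denotes an average over the layers in use. Constants in $\lesssim$ depend only on the rank $d$, the condition number $\kappa$ and the error probability $\alpha$.

## 2 Model Setup and Methodology

### 2.1 Multilayer networks with invariant subspace

We use the model of [17]. The matrices $A_t$ are symmetric, and the variables $A_{tij}\sim\mathrm{Bernoulli}(P_{tij})$, for $t\in[m]$ and $i\le j$, are independent. Here $P_t=UB_tU^\top$, where $U\in\mathbb O(n,d)$ and the $B_t$ are unknown deterministic symmetric matrices. Put $E_t=A_t-P_t$ and $\mathcal U=\mathrm{Span}(U)$. Let $u_i=U^\top\mathbf e_i$ and $r_i=\|u_i\|$, so that $r_i^2$ is the leverage of vertex $i$.

### 2.2 Joint spectral embedding with instruments

The column $A_t\mathbf e_j$ has its mean in $\mathcal U$ and is independent of every edge that avoids $j$. Multiplying it by such an edge therefore keeps its mean in $\mathcal U$. The multiplier also depends on $B_t$, which will prevent cancellation across layers.

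Let $\mathcal J=\{(j,a,b)\in[n]^3:a\ne j,\ b\ne j\}$, and define $Y_t\in\mathbb R^{n\times\mathcal J}$ and its mean $N_t$ by
$$(Y_t)_{i,(j,a,b)}=A_{tij}A_{tab},\qquad (N_t)_{i,(j,a,b)}=P_{tij}P_{tab}.$$
Every column of $N_t$ lies in $\mathcal U$. Hence the range of the expectation of
$$G=\frac1{m^2}\sum_{t\ne t'}Y_tY_{t'}^\top \tag{2.1}$$
is contained in $\mathcal U$, for every $n$ and $m$. To compute $G$, note that $Y_tY_{t'}^\top=A_t\Omega A_{t'}$, where $\Omega$ is diagonal with $\Omega_{jj}=\sum_{a,b\ne j}A_{tab}A_{t'ab}$.

For bounded $n$, the estimator $\mathrm{eigs}(G;d)$ suffices. For large $n$, we first build a subspace of bounded dimension that nearly contains $\mathcal U$, which we call an *envelope*. We then apply $G$ inside it.

**Algorithm 1.** The inputs are the layers, the rank $d$ and an integer $q\ge d$. Divide the layers into three nearly equal folds, one for each step. If $n\le q$, set $W=I$ and go to Step 3.

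1. *Hubs and pilot.* Let $S_0$ index the $q$ rows of $\bar A$ with largest Euclidean norm, and let $K=\mathrm{avg}\,\mathcal H(A_t^2)$. Let $V$ be an orthonormal basis for the span of $\{\mathbf e_i:i\in S_0\}$ and the $d$ leading left singular vectors of $J_{S_0^c}K$.
2. *Envelope.* Split $S_0^c$ into $S_1,S_2$ by independent fair coins. For $S\in\{S_1,S_2\}$, put $V_S=J_{S^c}V$ and
$$Z_S=\mathrm{avg}\,(J_SA_tV)\otimes\mathrm{vec}(V_S^\top A_tV_S)^\top.$$
Let $W$ be an orthonormal basis for the span of $\{\mathbf e_i:i\in S_0\}$ and all columns of $Z_{S_1}$ and $Z_{S_2}$.
3. *Embedding.* Compute $G$ from the third fold and return $\widehat U=W\,\mathrm{eigs}(W^\top GW;d)$.

The matrix $W$ has at most $q+2(q+d)^3$ columns. The algorithm does not need to know the leverage or the signal strength.

## 3 Main Results

### 3.1 The minimax rate

**Assumption 1 (Leverage).** $\max_i r_i^2\le\ell$, where $d/n\le\ell\le1$.

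**Assumption 2 (Signal strength).** $\Delta\le\sigma_d(B_t)\le\sigma_1(B_t)\le\kappa\Delta$ for all $t$.

Let $\Theta$ be the set of COSIE parameters that satisfy both assumptions. On $\Theta$, edge probabilities are at most $\kappa\Delta\ell$, so $\Delta\ell$ plays the role of a sparsity factor. The setting of [17] is $\ell\asymp1/n$ and $\Delta\asymp n\rho_n$. Throughout, write
$$s=\sqrt{n\ell},\qquad\delta=1-\ell,\qquad\psi^2=\frac1{m\Delta}+\frac{\ell}{m\Delta^2},\qquad\varepsilon^2=\Big(s+\frac1\delta\Big)\psi^2.$$

**Theorem 3.1 (Upper bound).** Fix $d$, $\kappa$ and $\alpha\in(0,1)$. There are constants $q,C_0,C_1$, depending only on these, with the following property. Suppose that $\ell<1$, $\Delta\ell\le1$, $m\ge C_0$ and
$$m(\Delta\wedge\Delta^2)\ge C_0\{s+\log(mn)\}\log n. \tag{3.1}$$
Then, for every parameter in $\Theta$, Algorithm 1 satisfies $\mathrm{dist}(\widehat U,U)\le C_1\varepsilon$ with probability at least $1-\alpha$.

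**Theorem 3.2 (Lower bound).** There is an absolute constant $\kappa_0$ such that, for each $d\ge3$, the following holds with constants $c,C>0$. If $\kappa\ge\kappa_0$, $C/n\le\ell\le1$, $\Delta\ell\le c$ and $m(\Delta\wedge\Delta^2)\ge n\ell$, then
$$\inf_{\widehat U}\sup_\Theta\ \mathbb P\{\mathrm{dist}(\widehat U,U)\ge c(\varepsilon\wedge1)\}\ge\tfrac14.$$
At $\ell=1$ we read $\varepsilon=\infty$, so the error does not vanish as $m\to\infty$.

Both lower bounds on $m(\Delta\wedge\Delta^2)$ hold once it exceeds a large multiple of $n\ell\log^2(mn)$. In that range, $\varepsilon\wedge1$ is the minimax rate with no logarithmic gap.

The factor $s$ is of the order of the largest possible expected degree divided by $\Delta$, and is familiar from degree-corrected models [9]. The term $\ell/(m\Delta^2)$ is the cost of the unknown score matrices $B_t$. The term $1/\delta$ measures the weakness of the instruments, and it matters only when $1-\ell\lesssim n^{-1/2}$.

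The table compares squared error bounds, with logarithms dropped. The second row is a formal translation: we insert the worst-case row and column variances over $\Theta$ into [22, Theorem 1], which assumes independent entries and further conditions.

| Method | Leverage allowed | Squared error |
|---|---|---|
| BCJSE [17] | $\ell=O(1/n)$ | $\frac1{m\Delta}+\frac1{m\Delta^2}$ |
| Deflated-HeteroPCA [22] | $\ell\le c/d^2$ | $\frac{s}{m\Delta}+\frac{s^2}{m\Delta^2}$ |
| Algorithm 1 | $\ell<1$ | $\big(s+\frac1{1-\ell}\big)\big(\frac1{m\Delta}+\frac{\ell}{m\Delta^2}\big)$ |

Even under delocalization, our second term is smaller than that of [17] by a factor of $n$. If also $n\rho_n\le1$ and $m$ is polynomial in $n$, then (3.1) follows from the signal condition of [17].

The next result shows that a better analysis of the Gram matrix could not reach the same range of leverage.

**Theorem 3.3 (Barrier for the Gram matrix).** For every $\ell>1/2$ there are $n,\kappa,\Delta$ and $c>0$ such that the following holds with $d=2$. For all large even $m$, every estimator that is a function of $(\sum_tA_t,\sum_tA_t^2)$ satisfies $\sup_\Theta\mathbb P\{\mathrm{dist}(\widehat U,U)\ge c\}\ge1/4$.

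### 3.2 Entrywise limit theorem at fixed $n$

Let $\widetilde U=\mathrm{eigs}(G;d)$, computed from all layers, and let $O=\mathrm{sgn}(\widetilde U^\top U)$. With $\Lambda=U^\top\bar N\bar N^\top U$, define
$$\Psi_t=(I-UU^\top)Y_t\bar N^\top U\Lambda^{-1},\qquad
\widehat\Psi_t=(I-\widetilde U\widetilde U^\top)Y_t\bar Y^\top\widetilde U(\widetilde U^\top G\widetilde U)^{-1}.$$
For $x\in\mathbb R^n$, put $\Gamma_x=\mathrm{avg}\,\mathbb E(\Psi_t^\top xx^\top\Psi_t)$ and $\widehat\Gamma_x=\mathrm{avg}\,\widehat\Psi_t^\top xx^\top\widehat\Psi_t$.

**Theorem 3.4.** Fix $n,\kappa,\Delta$ and $U$ with $\max_ir_i<1$, and let $m\to\infty$. Suppose that Assumption 2 holds and the $P_{tij}$ are bounded away from $0$ and $1$. Then, for every fixed $x\notin\mathcal U$,
$$\sqrt m\,\Gamma_x^{-1/2}(\widetilde UO-U)^\top x\ \overset{\mathcal L}{\to}\ \mathrm N_d(0,I).$$
The statistic $m\,x^\top\widetilde U\widehat\Gamma_x^{-1}\widetilde U^\top x$ converges in law to $\chi_d^2$ if $U^\top x=0$, and diverges in probability otherwise.

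Taking $x=\mathbf e_i$ gives a limit theorem for every row. Taking $x=\mathbf e_{i_1}-\mathbf e_{i_2}$ tests whether two vertices of a multilayer mixed membership model have the same profile. The test in [17] requires $n\to\infty$.

### 3.3 Proof architecture

Theorem 3.1 rests on three lemmas, each under Assumptions 1 and 2. When a single fold is analyzed we write $m$ for its size, which changes only constants. The first lemma is where block-wise symmetry enters.

**Lemma 3.5 (Strength of the instruments).** $\sigma_d(\bar N)^2\ge\delta\Delta^4/(3d)$.

**Lemma 3.6 (Envelope).** Under (3.1), with $q$ and $C_0$ large enough, $\|(I-WW^\top)U\|\lesssim\sqrt s\,\psi$ with probability at least $1-3\alpha/4$.

**Lemma 3.7 (Embedding inside the envelope).** Let $W\in\mathbb O(n,q')$ be deterministic, with $q'\lesssim1$ and $\|(I-WW^\top)U\|\le1/2$. There is a constant $C$ such that, if $m\delta\ge C$ and $m\delta\Delta^2\ge1$, then with probability at least $1-\alpha/4$,
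$$\mathrm{dist}\big(W\mathrm{eigs}(W^\top GW;d),U\big)\le\|(I-WW^\top)U\|+C\psi/\sqrt\delta.$$

Lemma 3.6 does not involve $\delta$, because the envelope contains the hub coordinates outright. The new error in Lemma 3.7 does not involve $n$, because the envelope has bounded dimension. This is why the two costs add.

## 4 Discussion

Delocalization is not needed to estimate the invariant subspace. The Gram matrix fails above leverage $1/2$, while the network remains informative at every leverage below one.

The results have three limits. First, Theorem 3.1 holds at a fixed confidence level and in spectral norm, and our entrywise theory is for fixed $n$. Second, we do not claim that $\varepsilon$ is optimal when $m(\Delta\wedge\Delta^2)<n\ell$.

Third, as in [17], the model applies to the diagonal entries too. It covers bipartite networks, whose diagonal is zero, but not networks whose loops have been censored. For those, no method has a threshold above $1/2$: the layers $P_t=\Delta vv^\top$ with $v=(\cos\phi,\sin\phi)^\top$ and with $v=(\sin\phi,\cos\phi)^\top$ agree off the diagonal.

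## Appendix A. Preliminary Results

We repeatedly use
$$0\le P_{tij}\le\kappa\Delta r_ir_j,\qquad \Delta r_i\le\|P_t\mathbf e_i\|\le\kappa\Delta r_i,$$
together with
$$\sum_ir_i^2=d,\qquad\sum_ir_i\le\sqrt{nd},\qquad\sum_ir_i^3\le d\sqrt\ell.$$
In particular, $\max_i\sum_jP_{tij}\lesssim\Delta s$.

**Proof of Lemma 3.5.** Assume $\delta>0$. Fix a unit vector $w\in\mathcal U$ and set $T_{jab}=\mathrm{avg}\,(P_tw)_jP_{tab}$ for all $(j,a,b)\in[n]^3$. Then
$$\sum_{j,a,b}T_{jab}(UU^\top)_{ja}w_b=\mathrm{avg}\,\|P_tw\|^2\ge\Delta^2,$$
so the Cauchy–Schwarz inequality gives
$$\|T\|_F^2\ge\Delta^4/d. \tag{A.1}$$

Let $g=\sum_{\mathcal J}T_{jab}^2=\|\bar N^\top w\|^2$. Every $x\in\mathcal U$ satisfies $x_i^2\le\ell\|x\|^2$, that is,
$$x_i^2\le\frac\ell\delta\sum_{k\ne i}x_k^2.$$
Every fiber of $T$, in each of the three indices, belongs to $\mathcal U$. Apply the last inequality in the index $a$, with $b\ne j$ fixed, and sum to get $\sum_{j}\sum_{b\ne j}T_{jjb}^2\le\ell g/\delta$. By symmetry, $\sum_j\sum_{a\ne j}T_{jaj}^2\le\ell g/\delta$. Apply it in the index $j$, with $a=b$ fixed, to get $\sum_aT_{aaa}^2\le\ell g/\delta$.

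These three sums cover the complement of $\mathcal J$. Hence $\|T\|_F^2\le(1+3\ell/\delta)g\le3g/\delta$, and (A.1) finishes the proof. ∎

**Lemma A.1.** For a unit vector $x$, the matrix $\Sigma_t(x)=\mathrm{Cov}(Y_t^\top x)$ satisfies
$$\|\Sigma_t(x)\|\lesssim\ell\Delta^3+\ell^2\Delta^2\le m\Delta^4\psi^2,\qquad\|\Sigma_t(x)\|_F^2\lesssim\Delta^6+\ell\Delta^4.$$

*Proof.* Drop the index $t$. The $(j,a,b)$ entry of $(Y-N)^\top x$ is
$$(Ex)_jP_{ab}+(Px)_jE_{ab}+(Ex)_jE_{ab}.$$
An edge has at most two ordered representations, so $\mathrm{var}(\sum c_{ij}E_{ij})\le2\sum c_{ij}^2P_{ij}$. Products over distinct unordered pairs of distinct edges are orthogonal, and each such pair has at most eight representations. Therefore
$$\mathrm{var}\Big(\sum_{i}\sum_{\mathcal J}c_{ijab}E_{ij}E_{ab}\Big)\le8\sum_i\sum_{\mathcal J} c_{ijab}^2P_{ij}P_{ab}.$$

Let $D_1$ be diagonal with $(D_1)_{jj}=\sum_ix_i^2P_{ij}$. Put $p=\mathrm{vec}(P)$ and $D_2=\mathrm{diag}(p)$. The two variance bounds show that $\Sigma(x)$ is dominated, in the semidefinite order, by the $\mathcal J\times\mathcal J$ submatrix of
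$$6\,D_1\otimes pp^\top+6\,(Pxx^\top P)\otimes D_2+24\,D_1\otimes D_2.$$
Since $(D_1)_{jj}\le\kappa\Delta\sqrt\ell\,r_j$, we have
$$\|D_1\|,\|D_2\|\lesssim\Delta\ell,\qquad\|D_1\|_F\lesssim\Delta\sqrt\ell,\qquad\|D_2\|_F=\|p\|\lesssim\Delta,\qquad\|Px\|\lesssim\Delta.$$
Both matrix norms are monotone on positive semidefinite matrices and multiplicative under $\otimes$. The claim follows. ∎

**Lemma A.2.** Under (3.1) with $C_0\ge1$,
$$\Delta^{-1}\mathbb E\|\bar A-\bar P\|+\Delta^{-2}\mathbb E\|K-\mathbb EK\|\lesssim C_0^{-1/2}.$$

*Proof.* We use two published bounds. Independent centered symmetric $n\times n$ matrices, with $n\ge2$, satisfy [14, Theorem I]
$$\mathbb E\Big\|\sum_kX_k\Big\|\lesssim\Big(\log n\,\Big\|\sum_k\mathbb EX_k^2\Big\|\Big)^{1/2}+\log n\,\big(\mathbb E\max_k\|X_k\|^2\big)^{1/2}. \tag{A.2}$$
A symmetric matrix $E$ with independent centered upper-triangular entries in $[-1,1]$, and row sums of variances at most $v$, satisfies [4, Corollary 3.12 and Remark 3.13]
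$$\mathbb P(\|E\|\ge C\sqrt v+y)\le ne^{-y^2/C}. \tag{A.3}$$

Applying (A.2) to the individual edges gives
$$\mathbb E\|\bar A-\bar P\|\lesssim(\Delta s\log n/m)^{1/2}+(\log n)/m.$$
Next, $K-\mathbb EK=\mathcal H\{\mathrm{avg}(E_tP_t+P_tE_t)\}+\mathrm{avg}\,X_t$, where $X_t=\mathcal H(E_t^2)$. For the linear part,
$$\mathbb E\|\mathrm{avg}\,E_tP_t\|_F^2\le m^{-2}\sum_{t,i,j}P_{tij}\|P_t\mathbf e_j\|^2\lesssim\Delta^3s/m.$$

For $i\ne k$, the pair of edges $\{i,j\},\{j,k\}$ determines $j$ and $\{i,k\}$. So the upper-triangular entries of $X_t$ are centered and uncorrelated. Thus $\mathbb EX_t^2$ is diagonal, with $i$th entry at most $\sum_{j,k}P_{tij}P_{tjk}\lesssim\Delta^2s$.

Also $\|X_t\|\le\|E_t\|^2$, because $X_t$ is a difference of two positive semidefinite matrices of norm at most $\|E_t\|^2$. By (A.3) and a union bound, $(\mathbb E\max_t\|X_t\|^2)^{1/2}\lesssim\Delta s+\log(mn)$. Now (A.2) gives
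$$\mathbb E\|\mathrm{avg}\,X_t\|\lesssim\Delta(s\log n/m)^{1/2}+\{\Delta s+\log(mn)\}(\log n)/m.$$
Insert (3.1) into these three estimates. ∎

## Appendix B. Proof of Lemma 3.6

There is nothing to prove if $n\le q$. Fix a small constant $\eta>0$. By Lemma A.2, for $C_0$ large, with probability at least $1-\alpha/4$,
$$\|\bar A-\bar P\|\le\eta\Delta,\qquad\|K-\mathbb EK\|\le\eta\Delta^2.$$
We work on this event.

**Every vertex of large leverage is selected.** Since the entries of $P_t$ are nonnegative,
$$\Delta^2r_i^2\le\mathrm{avg}\sum_jP_{tij}^2\le\kappa\Delta r_i\sum_j\bar P_{ij}r_j\le\kappa\Delta r_i\sqrt d\,\|\bar P\mathbf e_i\|.$$
Because $\|\bar P\|_F^2\le d\kappa^2\Delta^2$, some $h\in S_0$ has $\|\bar P\mathbf e_h\|\le\kappa\Delta\sqrt{d/q}$. For $i\notin S_0$, the selection rule gives $\|\bar P\mathbf e_i\|\le\|\bar P\mathbf e_h\|+2\eta\Delta$. Hence
$$r_*:=\max_{i\notin S_0}r_i\le\kappa^2d/\sqrt q+2\kappa\sqrt d\,\eta.$$

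**The pilot is accurate to a constant.** Let $J=J_{S_0^c}$ and $L=\mathrm{avg}\,P_t^2$. Since $\mathbb EK=\mathcal H(L)$,
$$\|JK-JL\|\le(\eta+\kappa^2r_*^2)\Delta^2.$$
The matrix $JL$ has rank at most $d$, so
$$\|(I-VV^\top)JL\|\le\sigma_{d+1}(JK)+\|JK-JL\|\le2\|JK-JL\|.$$
Moreover $U^\top LU\succeq\Delta^2I$ and $(I-VV^\top)U=(I-VV^\top)JU$. It follows that $\|(I-VV^\top)U\|\le2(\eta+\kappa^2r_*^2)$. Choose $q$ large and $\eta$ small so that
$$\|(I-VV^\top)U\|\le1/8,\qquad r_*^2\le\alpha/(16d).$$

**Neither half carries too much of $U$.** With independent random signs $\epsilon_i$,
$$U^\top J_{S_1}U=\tfrac12U^\top JU+\tfrac12\sum_{i\notin S_0}\epsilon_iu_iu_i^\top,$$
and the same holds for $S_2$ with the signs reversed. The signed sum has expected squared Frobenius norm at most $dr_*^2$. So, outside an event of probability $\alpha/4$, both halves satisfy $U^\top J_SU\preceq\frac34I$. Then $\sigma_d(U^\top V)\ge1/8$ and
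$$\sigma_d(U^\top V_S)\ge\sigma_d(U^\top J_{S^c}VV^\top U)\ge\tfrac14-\tfrac18=\tfrac18.$$

**The envelope has no bias.** Condition on the first fold and the split. The first factor in $Z_S$ uses edges that meet $S$, and the second uses edges that avoid $S$. They are independent, so $\mathbb EZ_S=J_SUR_S$, where
$$R_S=\{\mathrm{avg}\,B_t\otimes\mathrm{vec}(B_t)^\top\}\,(U^\top V\otimes U^\top V_S\otimes U^\top V_S).$$
Inequality (A.1), written in the basis $U$, says that the matrix in braces has $d$th singular value at least $\Delta^2/\sqrt d$. Thus $\sigma_d(R_S)\ge8^{-3}\Delta^2/\sqrt d$.

For $i\in S$, an entry in row $i$ of a summand of $Z_S$ is a product $XX'$ of independent variables with
$$|\mathbb EX|\lesssim\Delta r_i,\quad\mathrm{var}X\lesssim\Delta\sqrt\ell\,r_i,\quad|\mathbb EX'|\lesssim\Delta,\quad\mathrm{var}X'\lesssim\Delta\ell.$$
Use $\mathrm{var}(XX')=\mathrm{var}(X)\,\mathbb EX'^2+(\mathbb EX)^2\mathrm{var}(X')$ and sum over the entries:
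$$\mathbb E\|Z_S-\mathbb EZ_S\|_F^2\lesssim s(\Delta^3+\ell\Delta^2)/m=s\Delta^4\psi^2.$$
Finally, $I-WW^\top$ annihilates $J_{S_0}U$, $Z_{S_1}$ and $Z_{S_2}$. Therefore
$$\|(I-WW^\top)U\|\le\sum_{S\in\{S_1,S_2\}}\frac{\|Z_S-\mathbb EZ_S\|}{\sigma_d(R_S)}.$$
Markov's inequality at level $\alpha/4$ completes the proof. ∎

## Appendix C. Proofs of Lemma 3.7 and Theorem 3.1

**Proof of Lemma 3.7.** Put $\zeta=\psi/\sqrt\delta$. We may assume that $\zeta$ is below any prescribed constant, since the loss is at most one. Write $M_t=W^\top N_t$ and $\Xi_t=W^\top(Y_t-N_t)$. By Lemma 3.5, the matrix $\bar M=W^\top UU^\top\bar N$ has column space $\mathrm{Span}(W^\top U)$, and
$$\gamma:=\sigma_d(\bar M)\gtrsim\sqrt\delta\,\Delta^2.$$
The matrix $\bar M$ may be ill-conditioned. We therefore absorb the linear noise into a rank-$d$ factor before applying a perturbation bound.

Let $Q$ be an orthonormal basis for the row space of $\bar M$. The matrix $m^{-2}\sum_tM_tM_t^\top$ has its range inside that of $\bar M$. Its norm is $O(\Delta^4/m)$, which is at most $\gamma^2/2$ when $m\delta\ge C$. Hence there is a positive definite $D$ with $\frac12I\preceq D^2\preceq I$ such that
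$$m^{-2}\sum_{t\ne t'}M_tM_{t'}^\top=\bar MQD^2Q^\top\bar M^\top.$$
Set $F=\bar MQD+\bar\Xi QD^{-1}$. Expanding (2.1) and using $\bar MQQ^\top=\bar M$ gives
$$W^\top GW=FF^\top-\bar\Xi QD^{-2}Q^\top\bar\Xi^\top-R_1-R_1^\top+R_2,$$
where $R_1=m^{-2}\sum_t\Xi_tM_t^\top$ and $R_2=m^{-2}\sum_{t\ne t'}\Xi_t\Xi_{t'}^\top$.

By Lemma A.1 and independence of the layers,
$$\mathbb E\|\bar\Xi Q\|_F^2\lesssim\Delta^4\psi^2\lesssim\gamma^2\zeta^2,\qquad
\mathbb E\|R_1\|_F^2\lesssim\Delta^8\psi^2/m^2\lesssim\gamma^4\zeta^2.$$
In $R_2$, terms from different unordered pairs $\{t,t'\}$ are uncorrelated. For columns $x,y$ of $W$, the corresponding entry of $\Xi_t\Xi_{t'}^\top$ has second moment $\mathrm{tr}\{\Sigma_t(x)\Sigma_{t'}(y)\}\lesssim\Delta^6+\ell\Delta^4$. Using $m\delta\Delta^2\ge1$, we obtain
$$\gamma^{-4}\,\mathbb E\|R_2\|_F^2\lesssim\frac1{(m\delta\Delta)^2}+\frac{\ell}{(m\delta\Delta^2)^2}\le\zeta^4+\zeta^2.$$

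By Markov's inequality, with probability at least $1-\alpha/4$,
$$\|F-\bar MQD\|\lesssim\gamma\zeta,\qquad\|W^\top GW-FF^\top\|\lesssim\gamma^2\zeta.$$
The first bound gives $\sigma_d(F)\ge\gamma/2$ and places $\mathrm{Span}(F)$ within $O(\zeta)$ of $\mathrm{Span}(W^\top U)$. By the Davis–Kahan theorem, the second places the leading eigenspace of $W^\top GW$ within $O(\zeta)$ of $\mathrm{Span}(F)$. Multiplication by $W$ preserves these distances, and $\mathrm{Span}(WW^\top U)$ is within $\|(I-WW^\top)U\|$ of $\mathcal U$. ∎

**Proof of Theorem 3.1.** By enlarging $C_1$, we may assume that $\varepsilon$ is below any prescribed constant. We first check that $m\delta$ and $m\delta\Delta^2$ are large. For $\ell\le1/2$, this follows from $m\ge C_0$ and (3.1). For $\ell>1/2$, we have $\Delta\le2$, so
$$\frac1{m\delta}+\frac1{m\delta\Delta^2}\le2\varepsilon^2.$$
Apply Lemma 3.6, and then Lemma 3.7 conditionally on $W$, which is independent of the third fold. With probability at least $1-\alpha$, the error is $O(\sqrt s\,\psi+\psi/\sqrt\delta)=O(\varepsilon)$. ∎

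## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 3.2

We give constructions of ranks two and three on at most $n/2$ vertices. To reach rank $d$, add disjoint blocks $\Delta gg^\top$, where each $g$ is the normalized indicator of $\lfloor n/(2d)\rfloor$ new vertices. These blocks are admissible when $n\ell\ge C$, and they carry no information about the hypotheses. Any remaining vertices are isolated.

Each layer depends on a sign $\xi_t$ that does not affect $\mathcal U$. We draw these signs independently and uniformly. The layers are then i.i.d. mixtures, and a lower bound for the mixtures is a lower bound over $\Theta$. We use the Varshamov–Gilbert, Fano and two-point bounds in their standard forms [15, Chapter 2].

Relative to $\mathrm{Bernoulli}(p)$, the law $\mathrm{Bernoulli}(p+\xi z)$ has density $1+\xi\beta\chi$, where
$$\chi=\frac{A-p}{\sqrt{p(1-p)}},\qquad\beta=\frac z{\sqrt{p(1-p)}}.$$
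Products of the variables $\chi$ over distinct sets of edges are orthonormal under the product reference law.

**The term $\sqrt s\,\psi$.** Take a core of $n_1=2\lceil1/\ell\rceil$ vertices and a periphery of $n_2=2\lfloor n/8\rfloor\ge n_1$ vertices. Let $f$ equal $n_1^{-1/2}$ on the core and $n_2^{-1/2}$ on the periphery.

Let $\tau^2\le\sqrt{n_1/n_2}$ and $\theta\in\{\pm1\}^{n_2/2}$. On the core, let $v_\theta$ be $n_1^{-1/2}$ times a fixed balanced sign vector. On the periphery, let it be $\tau n_2^{-1/2}(\theta,-\theta)$. Set
$$P_t=\Delta(2ff^\top+\xi_tv_\theta v_\theta^\top).$$
Since $f\perp v_\theta$, the nonzero singular values are $4\Delta$ and $(1+\tau^2)\Delta$. The leverage is at most $3/(2n_1)\le\ell$, and $\Delta f_if_j\le P_{tij}\le3\Delta f_if_j\le1/2$.

Let $\mathbb Q_\theta$ be the law of one layer, and let $\mathbb Q_0$ be the law at $\tau=0$. The edges inside the core have the same distribution under both. Let $\pi$ be the posterior mean of $\xi$ given these edges. Then $\mathbb E|\pi|$ is the total variation distance between their laws at $\xi=1$ and $\xi=-1$. Coupling edge by edge gives
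$$\mathbb E\pi^2\le\mathbb E|\pi|\le2\Delta n_1.$$

Under $\mathbb Q_0$, the other edges are independent with probabilities $2\Delta f_if_j$. Their coefficients satisfy
$$b:=\sum\beta_{ij}^2\le\Delta(\sqrt{n_1}+\tau^2\sqrt{n_2})\,\tau^2\sqrt{n_2}\le2\Delta\tau^2\sqrt{n_1n_2}\le2\Delta n_1.$$
Their conditional likelihood ratio is the posterior mean of $\prod(1+\xi\beta_{ij}\chi_{ij})$. In its expansion, every term of odd degree is multiplied by $\pi$. Its conditional second moment under $\mathbb Q_0$ is therefore at most $\cosh b+\pi^2\sinh b$. Consequently
$$\mathrm{KL}(\mathbb Q_\theta\,\|\,\mathbb Q_0)\le\min\{b,\ \cosh b-1+2\Delta n_1\sinh b\}\lesssim b\,(1\wedge\Delta n_1).$$
Since $\sqrt{n_2/n_1}\asymp s$ and $m\Delta(1\wedge\Delta n_1)\asymp\psi^{-2}$, the divergence for $m$ layers is $O\{n_2\tau^2/(s\psi^2)\}$.

Choose $\tau^2=c's\psi^2$ with $c'$ small. This is allowed because the hypothesis on $m$ gives $s^2\psi^2\le2$. There are at least $2^{n_2/16}$ vectors $\theta$ at mutual Hamming distance at least $n_2/16$. Any two of them satisfy $\|v_\theta-v_{\theta'}\|^2\ge\tau^2/2$ and $v_\theta^\top v_{\theta'}\ge0$, so their subspaces are at distance at least $\tau/3$. Fano's inequality yields an error of order $\sqrt s\,\psi$ with probability at least $1/2$.

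This proves the theorem when $1/\delta\le4s$. In the remaining case, $\delta<1/4$, $\Delta\le2c$ and $\varepsilon^2\asymp(m\delta\Delta^2)^{-1}$.

**The term $\psi/\sqrt\delta$.** On six vertices, with $\eta=\sqrt{2\delta}$ and $|\tau|\le1/10$, put
$$h=\mathbf e_1+\eta\mathbf e_2,\qquad v_\tau=e^\tau\mathbf e_3+e^{-\tau}\mathbf e_4,$$
$$P_t=b_0\Delta\{3\,\mathbf 1\mathbf 1^\top+\xi_t(hv_\tau^\top+v_\tau h^\top)\}.$$
The matrix $[\mathbf 1,h,v_\tau]$ has full column rank on the compact set $\eta\in[0,1]$, $|\tau|\le1/10$. So Assumption 2 holds for absolute constants $b_0$ and $\kappa_0\ge4$. For small $c$, we have $p:=3b_0\Delta\le1/2$ and $|P_{tij}-p|\le p/2$.

To check the leverage, note that $1-r_i^2\ge w_i^2/\|w\|^2$ for every nonzero $w\perp\mathcal U$. The vectors
$$\eta\mathbf e_1-\mathbf e_2+(1-\eta)\mathbf e_5,\qquad w_\tau=e^{-\tau}\mathbf e_3-e^\tau\mathbf e_4+2\sinh(\tau)\mathbf e_5,\qquad\mathbf e_5-\mathbf e_6$$
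are orthogonal to $\mathcal U$. They show that $1-r_1^2\ge\eta^2/2=\delta$ and that $1-r_i^2\ge1/4$ for $i>1$.

We compare $\tau>0$ with $-\tau$. The two subspaces are at distance at least $|w_\tau^\top v_{-\tau}|/(\|w_\tau\|\|v_{-\tau}\|)\ge\tau$. Only four edges depend on $\xi$, and
$$(\beta_{13},\beta_{14},\beta_{23},\beta_{24})=\beta\,(e^\tau,e^{-\tau},\eta e^\tau,\eta e^{-\tau}),\qquad\beta^2\lesssim\Delta.$$
Averaging over $\xi$ leaves the terms of even degree, and only two of them depend on $\tau$. The two mixture densities thus differ by exactly
$$2\eta\beta^2\sinh(2\tau)\,(\chi_{13}\chi_{23}-\chi_{14}\chi_{24}).$$
Both densities are at least $2^{-4}$, so the $\chi^2$ divergence per layer is $O(\delta\Delta^2\tau^2)$.

Take $\tau=c'\{1\wedge(m\delta\Delta^2)^{-1/2}\}$. The total variation distance for $m$ layers is then at most $1/2$, and the two-point bound completes the proof. At $\delta=0$, the two mixtures are identical. ∎

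### D.2 Proof of Theorem 3.3

Choose $n\ge3$ with $1/2+1/n<\ell$, and let
$$v_\phi=\cos\phi\,\mathbf e_1-\sin\phi\,\mathbf e_2,\qquad P_t=\tfrac12\mathbf 1\mathbf 1^\top+\tfrac14(-1)^tv_\phi v_\phi^\top.$$
At $\phi=\pi/4$, the largest leverage is $1/2+1/n$ and the nonzero singular values are $n/2$ and $1/4$. So, for $\phi$ near $\pi/4$, the parameter lies in $\Theta$ with $\Delta=1/5$ and $\kappa=3n$. For such $\phi\ne\pi/4$, the angles $\phi$ and $\phi'=\pi/2-\phi$ give different subspaces.

The statistic in the theorem is a sum of $m/2$ independent copies of $X=(A_1+A_2,A_1^2+A_2^2)$. We have
$$P_1+P_2=\mathbf 1\mathbf 1^\top,\qquad P_1^2+P_2^2=\tfrac n2\mathbf 1\mathbf 1^\top+\tfrac18v_\phi v_\phi^\top.$$
Also $\mathcal H(\mathbb EA_t^2)=\mathcal H(P_t^2)$ and $\mathbb E(A_t^2)_{ii}=\sum_jP_{tij}$. Hence $X$ has the same mean at $\phi$ and $\phi'$.

The finite support of $X$ does not depend on $\phi$. Translate a support point to zero, and use coordinates in which the support generates the lattice $\mathbb Z^k$. The covariance $\Sigma_\phi$ is then nonsingular and continuous in $\phi$.

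In this situation, the lattice local limit theorem [5, Section 22] states that the $\ell_1(\mathbb Z^k)$ distance between the mass function of the sum and the normal density with the same mean and covariance tends to zero. So the total variation distance between our two sums converges to that between $\mathrm N(0,\Sigma_\phi)$ and $\mathrm N(0,\Sigma_{\phi'})$. Fix $\phi\ne\pi/4$ close enough to $\pi/4$ that this limit is below $1/2$, and apply the two-point bound. ∎

## Appendix E. Proof of Theorem 3.4

Constants here may depend on all the fixed quantities.

**Expansion.** The $Y_t$ are bounded, so $\bar Y-\bar N=O_p(m^{-1/2})$ and $G=\bar Y\bar Y^\top+O(1/m)$. By Lemma 3.5, $\Lambda$ and $\Lambda^{-1}$ are bounded. The Davis–Kahan theorem gives $\widetilde UO=U+O_p(m^{-1/2})$. Consequently
$$U^\top\widetilde UO=I+O_p(1/m),\qquad\widetilde\Lambda:=(\widetilde UO)^\top G\widetilde UO=\Lambda+O_p(m^{-1/2}).$$
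Since $(I-UU^\top)N_t=0$ for every $t$, each $\Psi_t$ is centered, and
$$(I-UU^\top)G=(I-UU^\top)\bar Y\bar N^\top+O_p(1/m).$$
Substituting into $\widetilde UO=G\widetilde UO\widetilde\Lambda^{-1}$ yields
$$\widetilde UO-U=\bar\Psi+O_p(1/m). \tag{E.1}$$

**The covariance is nondegenerate.** Let $w=(I-UU^\top)x\ne0$. Fix a unit vector $y\in\mathbb R^d$, put $z=U\Lambda^{-1}y$, and define the symmetric matrices $T_j=\mathrm{avg}\,(P_tz)_jP_t$. Then $x^\top\Psi_ty=\Phi(A_t)$, where
$$\Phi(A)=\sum_j(Aw)_j\sum_{a,b\ne j}(T_j)_{ab}A_{ab}.$$
This is a multilinear quadratic form in the upper-triangular entries of a real symmetric matrix $A$.

Choose fixed symmetric matrices $L_j$ with $L_jw=\mathbf e_j$. Because $T_jw=0$,
$$\sum_j\{\Phi(T_j+L_j)-\Phi(L_j)\}=\|\bar N^\top z\|^2=y^\top\Lambda^{-1}y\gtrsim1.$$
The arguments of $\Phi$ are bounded, so its coefficient vector has norm bounded away from zero, uniformly in $m$ and $y$. The edge variances are also bounded below. Keeping only the second-order part of the orthogonal expansion of $\Phi(A_t)$ gives $\mathrm{var}\,\Phi(A_t)\gtrsim1$. Thus $\lambda_d(\Gamma_x)\gtrsim1$.

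**Conclusion.** The $\Psi_t$ are independent, centered and bounded, so (E.1) and Lyapunov's theorem give the normal limit. Also $\max_t\|\widehat\Psi_tO-\Psi_t\|=O_p(m^{-1/2})$, so Chebyshev's inequality gives $O^\top\widehat\Gamma_xO-\Gamma_x\to0$ in probability. If $U^\top x=0$, Slutsky's theorem gives the $\chi_d^2$ limit. Otherwise $\|\widetilde U^\top x\|\to\|U^\top x\|>0$ in probability, and the statistic diverges. ∎
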